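# A Tight Factor of Two for Permissionless Liquidity Provision in Constant Product Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Crapis showed that pro-rata fee sharing makes liquidity providers (LPs) overinvest, and left open whether the resulting market is efficient. We answer this question with a tight worst-case bound on social cost, which is the sum of forgone gains from trade, losses to arbitrageurs and the cost of capital. As in their model, arbitrageurs pay no fees and LPs have equal costs. We assume that LP endowments do not bind and that traders have quasilinear, but otherwise arbitrary, preferences. Under proportional fees the price of anarchy is unbounded. Under a parameter-free fee that quotes traders as if the pool were half as deep, every pure equilibrium of a constant product pool with $N\ge3$ LPs is within a factor $2+e^{-N(N-1)/2}$ of the first best. On any network of such pools, every coarse correlated equilibrium is within a factor 2, plus an instance-dependent term that is exponentially small in $N$. No self-financing mechanism that executes voluntary trades against the pool guarantees less than 2, even if it is permissioned and knows the distribution of traders. For a single pool with concave valuations, we also determine the optimal factor, as $N\to\infty$, for every smooth convex bonding curve. It is the best constant in a Hardy inequality, and the pro-rata rule attains it.

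## 1 Introduction

An automated market maker (AMM) accepts capital from anyone and pays each liquidity provider (LP) a share of the fees equal to its share of the pool. Nobody chooses the size of the pool. It grows until fee income no longer justifies the opportunity cost of capital and the losses to arbitrageurs, known as *Loss-Versus-Rebalancing* (LVR) [12]. A shallow pool gives traders poor prices, while a deep pool wastes capital and feeds arbitrage.

Ma and Crapis [10] showed that competition among $N$ LPs under this *pro-rata allocation rule* reduces their joint profit by a factor of order $N$. The factor is bounded in $N$ once an elastic trader is counted. Their benchmark is a monopolist LP, however, and the utility of their inelastic trader lies outside the model. They leave open whether the equilibrium is efficient and which allocation rule is desirable.

In this work, we count every liquidity trader and compare the market with an omniscient planner. We keep the economic setting of [10]: LPs are passive and have equal costs, arbitrageurs pay no fees, and arbitrage profits are lost to LPs and traders. We assume that endowments do not bind. In place of two representative traders, we allow any population with quasilinear preferences. The price of anarchy is measured in social cost, the shortfall of welfare from that of a frictionless market.

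We find that the avoidable inefficiency comes from the *proportional fee*. With such a fee the price of anarchy is unbounded, whatever the allocation rule and even if the rate is tuned to the population. We instead let the pool quote liquidity traders as if it had half its depth, and pay the difference to LPs pro rata. This *half-depth fee* uses no information about demand, volatility or the number of LPs. In one constant product pool, three LPs bring every pure equilibrium within a factor 2.05 of the optimum, and two LPs do not suffice for any constant. On arbitrary networks of pools the factor also tends to 2 as $N$ grows, even for coarse correlated equilibria.

The factor 2 cannot be improved. Consider a designer who knows the population, chooses the depth, admits LPs at will and offers traders any menu of trades against the pool. If traders may decline and the design must pay for itself, this designer also loses a factor 2 in the worst case. Permissionless entry therefore has asymptotically no worst-case cost. For one pool with concave valuations, we prove the same conclusion for every smooth convex bonding curve and identify the optimal factor.

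Finally, we quantify the value of LVR mitigation. With many LPs, cutting the unit cost of liquidity by more than three quarters makes the permissionless market at least as good as the planner without the cut. A cut of less than three quarters does not suffice for any self-financing mechanism.

Sections 2 and 3 describe the model and the game. Section 4 contains the main results, and Section 5 treats rebates. The proofs are in the appendix.

### 1.1 Literature Review

The closest work is [10]. Its bound on LP profits is related to the results of [7] on concave pro-rata games. Neither paper bounds the distance to the first best over general populations of traders.

[5] study how the curvature of the bonding curve affects welfare. [3], [6] and [9] study the choice of a proportional fee when liquidity is endogenous. We optimize over all fee schedules and allocation rules.

Fees that grow with price impact are not new. THORChain charges a slip-based fee [21], and [8] propose size-dependent fees to reduce impermanent loss. The half-depth quote coincides with the price of the function-maximizing AMM of [4], who derive it for batch trading in order to eliminate LVR. Our contribution is the equilibrium welfare guarantee of this quote and its optimality.

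Bergemann, Heumann and Morris [1,2] show that a constant markup gives a monopolist with isoelastic costs the best prior-free profit guarantee against buyers with linear values. For quadratic costs, the markup doubles the cost and secures a quarter of the surplus, and a Pareto distribution is the worst case. To leading order, our fee is their markup and our hard population for the constant product is their distribution with capped order sizes. They have no entry or investment in capacity. For a class of other cost functions, [1] gives a profit bound, whereas we determine our constant exactly.

[19] study pro-rata investment in series-parallel networks with nonatomic users who pay a load-dependent price. They obtain a welfare ratio below 2 for identical users and also treat isoelastic demand. In their model all user payments reach the investors, whereas here slippage goes to arbitrageurs.

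The idea that congestion charges can finance efficient capacity is due to [13]. We take the social cost objective from cost sharing [17] and the resource augmentation viewpoint from [18]. Our proofs use the envelope theorem [11], the Cournot ordinal potential [14], virtual values [15], and a smoothness argument [16] with a randomized deviation of the kind used in [20].

## 2 Model Setup

There is a finite set $J$ of constant product pools. All quantities are values in the numéraire at fundamental prices. As in [10], pool sizes are evaluated at initial prices.

A pool of *depth* $d$ holds value $d$ of each of its two assets. An input of value $q$, in either direction, returns value $dq/(d+q)$. The *slippage* is therefore

$$s(q,d)=\frac{q^2}{d+q}=d\,C(q/d),\qquad C(x)=\frac{x^2}{1+x}.\tag{1}$$

An empty pool returns nothing, so $s(q,0)=q$. Over the time horizon, a unit of depth in pool $j$ costs $c_j>0$. In the notation of [10], $c=2(A+r)$, where $A$ is the arbitrage intensity and $r$ the opportunity cost of capital.

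A *fee rule* is a measurable function $\varphi(q,d)\ge0$ that is continuous in $q$ and has $\varphi(0,d)=0$. The fee is a separate cash flow to the LPs, and is lost if the pool is empty. The trader bears the *trading cost* $\tau=s+\varphi$. A *proportional fee* is $\varphi=fq$. The *half-depth fee* is defined by $\tau(q,d)=s(q,d/2)$, that is,

$$\varphi(q,d)=\frac{dq^2}{(d+q)(d+2q)}.\tag{2}$$

A fee rule is *regular* if $\varphi(q,d)=dF(q/d)$ for $d>0$, where $F$ is nondecreasing and $C+F$ is convex. Both rules above are regular.

The argument $q$ is the trader's total flow through the pool. To prevent a trader from saving fees by cutting a swap into consecutive pieces, each piece is charged the increment of $\varphi$, with flow counted from the last arbitrage.

## 3 Sequential Game

LPs deposit first. Arbitrageurs and liquidity traders then trade, and the LPs withdraw at the end.

### 3.1 LP Deposits and Withdrawals

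Each of $N$ risk-neutral LPs simultaneously chooses $d_i\in\mathbb R_+^J$. The vector of depths is $D=\sum_i d_i$. Let $\rho_j(D)$ be the expected fee revenue of pool $j$ per unit of depth, set to 0 if $D_j=0$. Under the pro-rata rule, LP $i$ earns

$$\Pi_i=d_i\cdot\big(\rho(D)-c\big).\tag{3}$$

### 3.2 Arbitrageurs

Arbitrageurs observe fundamental prices and move the pools to them. Their profits from price changes are included in $c$. Following [10], they pay no fees, while liquidity traders always do.

### 3.3 Liquidity Traders

A liquidity trader has an upper semicontinuous *valuation* $v:[0,\bar q]^J\to\mathbb R\cup\{-\infty\}$ with $v(0)=0$. The number $v(q)$ is its gain from sending $q_j$ through each pool $j$ if all swaps were executed at fundamental prices. The trader maximizes

$$v(q)-\sum_j\tau_j(q_j,D_j).$$

Ties are broken by a measurable rule that depends on $v$ and $D$. When there is a single pool, the largest optimal trade is chosen.

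The *population* is a finite measure $\mu$ on valuations, whose mass $M$ is the expected number of arrivals. We assume that the frictionless gains from trade $V=\int\max v\,d\mu$ are finite. We write $S(D)$ for the total utility of the traders.

The elastic trader of [10] has $v(q)=(1-1/\gamma_U)q$ up to a budget, after dividing a buyer's utility by $\gamma_U$. The inelastic trader has a large multiple of $\min\{q,q_0\}$ as its valuation. Valuations can also express a choice of routes, gas costs and all-or-nothing orders.

A population for a single pool is *concave* if every $v$ is concave and satisfies $v(q)\le q$. The second condition says that nobody gains by giving tokens away.

### 3.4 Reverse Trade Arbitrage Opportunity

After each liquidity trader, an arbitrageur restores the pools to fundamental prices and collects the slippage, as in [5,10]. *Welfare* is the utility of the liquidity traders and LPs, $W=S(D)+\sum_i\Pi_i$. *Social cost* is $SC=V-W$. Both are taken in expectation when deposits are random.

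A *plan* specifies depths $d^*$ and a trade $q^*(v)$ for each trader, without incentive or budget constraints. Its benefit and its loss are

$$B=\int v(q^*)\,d\mu,\qquad L=\int\sum_j s(q_j^*,d_j^*)\,d\mu+c\cdot d^*.$$

The first-best social cost is $OPT=\inf(V-B+L)$ over all plans. The *price of anarchy* is the supremum of $SC/OPT$ over equilibria.

Our upper bounds establish a stronger property. For $K\ge1$, an outcome is *$K$-efficient* if

$$W\ge B-KL\quad\text{for every plan.}\tag{4}$$

Since $B\le V$, this implies $SC\le K\cdot OPT$.

## 4 Main Results

Unless stated otherwise, an equilibrium is a pure Nash equilibrium of the deposit game (3), with traders best responding. We begin with the property of the half-depth fee that drives the results. Write $|z|=\sum_jz_j$.

**Lemma 1.** *Let $b,z\in\mathbb R_+^J$, where $z$ is supported on pools that charge the half-depth fee. Then*

$$S(b+z)-S(b)\le\int_0^1\min\Big\{2z\cdot\rho(b+tz),\ \tfrac12M|z|\Big\}\,dt.$$

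By Lemma 1, a unit of liquidity always earns at least half of its marginal value to traders. The pro-rata rule offers this return to every new deposit, so valuable liquidity attracts entry.

**Lemma 2.** *Consider a single pool with a regular fee.*

1. *Each trader's trade is nondecreasing in the depth $d>0$.*
2. *If $N\ge2$, an equilibrium exists. If $\rho(d)>c$ for some $d>0$, then $D^N(\rho(D)-c)$ has a maximizer $D>0$, and equal deposits $D/N$ form an equilibrium.*
3. *In any equilibrium with $D>0$, the margin $m=\rho(D)-c$ is nonnegative, and*
$$\rho(D+t)\le c+\frac{mD}{D+Nt}\quad\text{for all }t>0.\tag{5}$$
*In an equilibrium with $D=0$, we have $\rho(t)\le c$ for all $t>0$.*

**Theorem 1.** *Consider a single constant product pool with the half-depth fee. If $N\ge3$, then for every population and every $c>0$, every equilibrium is $K$-efficient with*

$$K=2+e^{-N(N-1)/2}<2.05.$$

*If $N\le2$, the price of anarchy is unbounded over instances.*

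Networks pose an additional difficulty. Pools along a route are complements, so a deposit in one may be worthless without a deposit in another. A new route may also take revenue from an LP's existing positions. The factor 2 nevertheless survives, and under a weaker solution concept.

A *coarse correlated equilibrium* is a distribution over deposit profiles, with finite mean, under which no LP gains by committing to a fixed deposit vector. This includes all pure and mixed Nash equilibria.

**Theorem 2.** *Consider any set of constant product pools, any population and any $N\ge1$. Let $\Xi=M/(4\min_jc_j)$. If all pools charge the half-depth fee, every coarse correlated equilibrium is $K$-efficient with*

$$K=2+\Xi\,e^{-N/2}.$$

*More generally, suppose that some pools charge the half-depth fee and the others have arbitrary fee rules whose trading cost is nonincreasing in depth. Then $W\ge B-KL$ for every plan that uses only the half-depth pools.*

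The bound does not depend on the number of pools or on how they are connected. The number of LPs it needs is logarithmic in $\Xi$: for $\Xi=10^9$, 52 LPs give $K<2.01$. By the second statement, existing pools need not be replaced. It is enough that half-depth pools are open for deposits.

We next ask whether any design does better. For a single pool, a *mechanism* may depend on $\mu$ and $c$, and operates as follows.

- It fixes a depth $d$, possibly at random, before traders arrive.
- It offers each trader a menu of lotteries over pairs of a trade and a trading cost. The trader knows its valuation privately and may decline.
- Each trade is executed against the pool and loses $s(q,d)$ to arbitrageurs.

The mechanism is *self-financing* if the expected trading costs it collects cover the expected slippage plus $c\,\mathbb E d$. Its welfare is $\mathbb E[\int(v(q)-s(q,d))\,d\mu-cd]$. There is no restriction on who may deposit or on how revenue is divided. The class therefore contains the equilibria of all unsubsidized fee and allocation rules under which LPs participate voluntarily.

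We treat general bonding curves at the same time. A *curve* is a convex, continuously differentiable function $C$ on $[0,\infty)$ with $C(0)=C'(0)=0$, such that the output $x-C(x)$ is nondecreasing and at most 1. Slippage in either direction is $s(q,d)=dC(q/d)$, with $s(q,0)=q$. Lemma 2 holds for every curve.

Write $\langle h\rangle=\int_0^\infty e^{-t}h(t)\,dt$. A *path* is a nondecreasing Lipschitz function $y$ on $[0,\infty)$ with $y(0)=0$. Let $K(C)\in[1,\infty]$ be the infimum of all $K\ge1$ that satisfy the Hardy inequality

$$\langle C(y)\rangle\le\langle C(Ky')\rangle\quad\text{for every path }y.\tag{6}$$

**Theorem 3.** *Consider a single pool with any curve $C$.*

1. *Suppose $K=K(C)<N$. Define*
$$G(x)=\sup_{y\text{ a path}}\big\langle C(x+y)-C(Ky')\big\rangle,\qquad F=\frac{N}{N-K}\,G-C.\tag{7}$$
*Then $dF(q/d)$ is a regular fee. Under this fee and the pro-rata rule, for every concave population and every $c>0$, an equilibrium exists and every equilibrium is $\frac{KN}{N-K}$-efficient.*
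2. *Suppose $1\le K<K(C)$. There are a concave population and a cost $c>0$ for which every self-financing mechanism has $W\le0$ and $SC>K\cdot OPT$.*

The fee (7) depends only on the curve and on $N$. As $N$ grows, open entry under this fee matches the worst-case guarantee of a designer who knows the population and controls everything else.

Part 2 also explains our use of social cost. In its instances the first-best welfare $V-OPT$ is positive, while no self-financing mechanism has positive welfare. A guarantee on the ratio of welfares is therefore impossible.

**Lemma 3.** *Let $C$ be a curve.*

1. *If $p\ge1$ and $xC'(x)\le pC(x)$ for all $x$, then $K(C)\le p$.*
2. *If $C(x)/x^2$ has a finite positive limit at 0, then $K(C)\ge2$.*
3. *If $K=K(C)$ is finite, then $C(1)\,Ke^K\ge1$.*

The constant product has $xC'(x)/C(x)=(2+x)/(1+x)\le2$, so its constant is exactly 2. Part 3 shows that flat curves have a price. If an input as large as the reserve suffers relative slippage $\kappa$, then $K(C)\ge(1-o(1))\ln(1/\kappa)$ as $\kappa\to0$.

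Theorem 1, Theorem 3 and Lemma 3 together give our central conclusion.

**Corollary 1.** *For a single constant product pool, no self-financing mechanism guarantees $SC\le K\cdot OPT$ with $K<2$. The worst-case price of anarchy of the pro-rata rule with the half-depth fee and $N\ge3$ LPs lies in $[2,\ 2+e^{-N(N-1)/2}]$.*

So the allocation rule can be kept. The next result shows that the fee must change, and that its behavior on small trades is forced.

**Theorem 4.** *Consider a single constant product pool.*

1. *For every $n>0$ there are a concave population and a cost $c>0$ with the following property. For every proportional fee, and every depth $d$ at which fee revenue covers $cd$, we have $SC\ge\sqrt{n/8}\cdot OPT$.*
2. *Fix a regular fee $dF(q/d)$. If its worst-case price of anarchy over concave populations and costs tends to 2 as $N\to\infty$, then $F(x)/C(x)\to1$ as $x\to0$.*

Part 1 allows the rate to be tuned to the population. A fixed rate $f>0$ already fails for a unit mass of the inelastic trader of [10]. Their Lemma 2 gives $cD=(1-1/N)fq_0$, whereas $OPT\le2q_0\sqrt c$. For $N\ge2$ the ratio is at least $f/(4\sqrt c)$, which diverges as liquidity becomes cheap. This is consistent with their $O(1)$ bound, which concerns the dependence on $N$ and uses the monopolist as its benchmark.

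## 5 Loss-Versus-Rebalancing Rebating

Suppose that a design returns a fraction $k$ of LVR to the LPs. The unit cost falls from $c$ to $\beta c$, where $\beta=((1-k)A+r)/(A+r)$. On a network we take the same $\beta$ for all pools. We compare the rebated market with a planner who has no rebate, so $W$ is computed at cost $\beta c$, while $L$ and $OPT$ are computed at cost $c$.

**Corollary 2.** *Consider constant product pools with the half-depth fee and $0<\beta\le1$. Let $\eta=e^{-N(N-1)/2}$ in the setting of Theorem 1 with $N\ge3$, and $\eta=\Xi e^{-N/2}/\beta$ in the setting of Theorem 2. Every equilibrium of the rebated market, in the sense of the respective theorem, is $K$-efficient with*

$$K=\max\Big\{1,\ 2\sqrt{\beta(1+\eta)}\Big\}.$$

*Conversely, if $1\le K<2\sqrt\beta$, there is a single-pool instance with a concave population in which every self-financing mechanism with the rebate has $SC>K\cdot OPT$.*

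When $\beta\le1/(4(1+\eta))$, permissionless provision with the rebate yields at least the first-best welfare without it, for every population. The threshold $1/4$ is sharp as $\eta\to0$. In [10], rebates leave LP profits unchanged. Corollary 2 measures what they achieve for LPs and traders together.

## 6 Appendix

Derivatives of convex functions are right derivatives.

### 6.1 Proof of Lemma 1

The half-depth trading cost is $\tau(q,d)=2q^2/(d+2q)$. For $d>0$, equation (2) gives

$$0\le-\partial_d\tau(q,d)=\frac{2q^2}{(d+2q)^2}\le\min\Big\{\frac{2\varphi(q,d)}{d},\ \frac12\Big\}.$$

Fix a trader, and let $U(t)$ be its utility at depths $b+tz$. The function $U$ is a maximum of functions of $t$ with Lipschitz constant $|z|/2$, so it is Lipschitz.

Let $t>0$ be a point of differentiability, and let $q$ be the trade chosen there. The utility of the fixed trade $q$ is a differentiable lower bound on $U$ that touches it at $t$. Hence, summing over the pools with $z_j>0$,

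$$U'(t)=-\sum_jz_j\,\partial_d\tau(q_j,b_j+tz_j)\le\min\Big\{2\sum_jz_j\frac{\varphi(q_j,b_j+tz_j)}{b_j+tz_j},\ \frac{|z|}2\Big\}.$$

Integrating over $t$ and $\mu$ gives the claim. ∎

### 6.2 Proof of Lemma 2

*Part 1.* The marginal trading cost $(C+F)'(q/d)$ is nonincreasing in $d$. So for $d<d'$, the difference $\tau(q,d)-\tau(q,d')$ is nondecreasing in $q$. An optimal trade at $d$ is therefore weakly better at $d'$ than every smaller trade. Hence the largest optimal trade cannot decrease.

*Part 2.* If $\rho\le c$ everywhere, zero deposits form an equilibrium. Suppose otherwise.

Let $d_k\to d>0$. Since $v$ is upper semicontinuous and $\tau$ is continuous, every limit point of the chosen trades $q(d_k)$ is optimal at $d$. Thus $\limsup q(d_k)\le q(d)$. As $F$ is continuous and nondecreasing and trades are bounded, Fatou's lemma shows that $\rho(d)=\int F(q(d)/d)\,d\mu$ is upper semicontinuous on $(0,\infty)$.

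No trader pays more than $\max v$, so

$$D^N(\rho(D)-c)\le D^{N-1}(V-cD).$$

The right side tends to 0 as $D\to0$ and is negative for large $D$. The left side therefore attains its positive supremum at some $D>0$.

At equal deposits $D/N$, every LP has positive profit. Let one LP deviate to $a$, giving total depth $D'$. We may assume $\rho(D')>c$. By the inequality of arithmetic and geometric means,

$$a\Big(\frac DN\Big)^{N-1}(\rho(D')-c)\le\Big(\frac{D'}N\Big)^N(\rho(D')-c)\le\Big(\frac DN\Big)^N(\rho(D)-c).$$

Dividing by $(D/N)^{N-1}$ shows that the deviation is not profitable.

*Part 3.* If $D>0$, some LP has a positive deposit and could withdraw it, so $m\ge0$. The smallest deposit is some $a\le D/N$. Its owner does not gain by adding $t$, so

$$\rho(D+t)-c\le\frac{am}{a+t}\le\frac{mD}{D+Nt}.$$

If $D=0$, a deposit of $t$ is not profitable, so $\rho(t)\le c$. ∎

### 6.3 Proof of Theorem 1

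Let $N\ge3$ and $\eta=e^{-N(N-1)/2}$. We first show that every equilibrium satisfies

$$W\ge S(z)-2(1+\eta)cz\quad\text{for all }z\ge0.$$

If $D=0$, this follows from $W=S(0)$, Lemma 1 and $\rho\le c$.

Let $D>0$, so that $W=S(D)+mD$. The function

$$d\,\varphi(q,d)=\frac{dq}{d+q}\cdot\frac{dq}{d+2q}$$

is nondecreasing in both arguments. By part 1 of Lemma 2, $d^2\rho(d)$ is nondecreasing. Together with (5), this gives

$$(c+m)\frac{D^2}{(D+t)^2}\le c+\frac{mD}{D+Nt}.$$

The two sides agree at $t=0$. Comparing their derivatives there gives $(N-2)m\le2c$, and in particular $m\le2c$.

If $z\le D$, then $S(z)\le S(D)\le W$. If $z>D$, then Lemma 1 and (5) give

$$S(z)-S(D)\le2\int_0^{z-D}\rho(D+t)\,dt\le2c(z-D)+\frac{2mD}N\ln\frac{Nz}D.$$

Using $2cD\ge(N-2)mD$ and then $\ln u\le u/e$, we obtain

$$S(z)-W-2cz\le\frac{2mD}N\ln\frac{Nz}D-(N-1)mD=\frac{2mD}N\ln\frac{Nz\eta}D\le\frac{2m\eta z}e\le2\eta cz.$$

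This proves the claim.

Now fix a plan. At depth $z$ each trader could choose $q^*$. In notation that also covers several pools, we therefore have

$$W\ge B-\int\sum_js(q_j^*,z_j/2)\,d\mu-2(1+\eta)\,c\cdot z.\tag{8}$$

For $K\ge1$, equation (1) gives $s(q,d/K)\le Ks(q,d)$. Taking $z=2d^*/K$ yields

$$W\ge B-K\int\sum_js(q_j^*,d_j^*)\,d\mu-\frac{4(1+\eta)}K\,c\cdot d^*.\tag{9}$$

The choice $K=2\sqrt{1+\eta}\le2+\eta$ proves (4).

For $N\le2$, take a unit mass of traders with $v(q)=\min\{q,1\}$, and let $c<1/2$. At positive depth the marginal trading cost is below 1, so they trade exactly 1. Thus

$$\rho(D)=\frac1{(D+1)(D+2)},\qquad SC\ge\frac1{D+1},\qquad OPT\le\min_{d>0}\Big(\frac1d+cd\Big)=2\sqrt c.$$

A monopolist chooses $D\le\sqrt2$, since $D\rho(D)$ is maximal at $\sqrt2$. For $N=2$, the equilibrium of Lemma 2 satisfies the first-order condition

$$2c=\frac{3D+4}{(D+1)^2(D+2)^2}\le\frac3{(D+1)^3},$$

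so $SC\ge(2c/3)^{1/3}$. In both cases $SC/OPT\to\infty$ as $c\to0$. ∎

### 6.4 Proof of Theorem 2

We prove the general statement. Fix a plan that uses only half-depth pools, and a vector $z\ge0$ supported on those pools. Let $\delta=e^{-N/2}$ and $\eta=\Xi\delta$.

Let LP $i$ replace its whole deposit by $tz$, where $t$ is drawn independently with density $2/(Nt)$ on $[\delta,1]$. This density integrates to 1. Write $b=D-d_i$ for the other LPs' deposits. The equilibrium condition and Lemma 1 give

$$\begin{aligned}N\,\mathbb E\Pi_i&\ge\mathbb E\int_\delta^12z\cdot\big(\rho(b+tz)-c\big)\,dt\\&\ge\mathbb E\big[S(b+z)-S(b)\big]-\tfrac12\delta M|z|-2c\cdot z.\end{aligned}$$

By the definition of $\Xi$, we have $\frac12\delta M|z|\le2\eta\,c\cdot z$. Trading costs are nonincreasing in depth, so

$$S(b)\le S(D),\qquad S(b+z)\ge B-\int\sum_js(q_j^*,z_j/2)\,d\mu.$$

Substitute these three bounds and average over $i$. The left side becomes $\sum_i\mathbb E\Pi_i$, and adding $\mathbb ES(D)$ to both sides gives (8). Then (9) with $K=2\sqrt{1+\eta}\le2+\eta$ completes the proof. ∎

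### 6.5 Proof of Theorem 3

**Part 1.** Let $K=K(C)$ and $\theta=N/(N-K)$. Since $C$ is 1-Lipschitz and each path has a bounded derivative, (6) holds at $K$ itself.

*The fee is regular.* By (6), $G(0)=0$. The function $G$ is a supremum of convex, nondecreasing, 1-Lipschitz functions of $x$, so it has the same properties. Convexity of $C$ makes $C(x+y)-C(x)$ nondecreasing in $x$, so $G-C$ is nondecreasing and nonnegative. Hence $F=(\theta-1)G+(G-C)$ is nondecreasing and $C+F=\theta G$ is convex. As $N>K\ge1$, Lemma 2 provides an equilibrium.

*An inequality for $G$.* Fix $a,x\ge0$ and $h>0$. Restrict the supremum in (7) to paths with slope $a/K$ on $[0,h]$. This gives

$$G(x)\ge\int_0^he^{-t}\big[C(x+at/K)-C(a)\big]\,dt+e^{-h}G(x+ah/K).$$

Subtract $G(x)$, divide by $h$ and let $h\to0$. We obtain

$$a\,G'(x)\le K\big[G(x)-C(x)+C(a)\big].\tag{10}$$

In particular, $xG'(x)\le KG(x)$.

*A sufficient condition for efficiency.* Fix a depth $d>0$, and write $x=q(d)/d$ for each trader. We claim that

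$$\int(G-C)(x)\,d\mu\le c\quad\Longrightarrow\quad S(d)\ge B-\theta KL\ \text{ for every plan.}\tag{11}$$

If $d^*=0$, then $B\le L$ because $v(q)\le q$, and the conclusion follows from $S\ge0$. So let $d^*>0$.

Consider a trader with trade $q$, utility $U$ and marginal trading cost $p=\theta G'(x)$. Convexity gives $\tau(u,d)\le pu$ for $u\le q$. If $q^*\le q$, then

$$v(q^*)\le U+\tau(q^*,d)\le U+pq^*.$$

If $q^*>q$, optimality bounds the right derivative of $v$ at $q$ by $p$. Concavity then gives

$$v(q^*)\le v(q)+p(q^*-q)\le U+pq^*.$$

In either case, (10) with $a=q^*/d^*$ yields

$$v(q^*)\le U+\theta K\big[d^*(G-C)(x)+s(q^*,d^*)\big].$$

Integration proves (11).

*Equilibria with $D>0$.* Let $x=q(D)/D$. Trades are nondecreasing in depth, so at depth $D+t$ a trader's fee per unit of depth is at least

$$F\Big(\frac{xD}{D+t}\Big)\ge F(x)-\theta G'(x)\frac{xt}{D+t}\ge F(x)-\frac tD\,\theta KG(x).$$

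Integrating and comparing with (5) gives

$$\frac{mNt}{D+Nt}\le\frac tD\,\theta K\int G(x)\,d\mu.$$

Divide by $t$ and let $t\to0$ to get $m\le\frac{\theta K}N\int G(x)\,d\mu$. Since $\theta(1-K/N)=1$,

$$c=\int(\theta G-C)(x)\,d\mu-m\ge\int(G-C)(x)\,d\mu.$$

By (11), $W\ge S(D)\ge B-\theta KL$.

*Equilibria with $D=0$.* Here $\rho(d)\le c$ for all $d>0$. As $F\ge G-C$, the hypothesis of (11) holds at every $d>0$. Each trader's utility is at most $\max_q(q-dC(q/d))\le d$, so $S(d)\le Md$. Letting $d\to0$ gives $B-\theta KL\le0\le W$.

**Part 2.** We use the following construction, which is needed again for Corollary 2.

**Lemma 4.** *Let $C$ be a curve, $y$ a path, $K\ge1$ and $\lambda>0$. Set*

$$I=\langle yC'(y)\rangle,\qquad c_0=I-\langle C(y)\rangle\ge0,\qquad c_1=\lambda I-\langle C(\lambda Ky')\rangle.$$

*There is a concave population with the following two properties.*

*(a) At any unit cost below $c_1$, we have $OPT<V/K$.*

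*(b) At any unit cost above $c_0$, every self-financing mechanism has $W\le0$.*

*Proof.* Define

$$\psi(t)=C'(y(t)),\qquad g(t)=\int_t^\infty e^{t-u}\psi(u)\,du.$$

The function $\psi$ is continuous and nondecreasing with values in $[0,1]$. Hence $0\le g\le1$ and $g'=g-\psi\ge0$. By Fubini's theorem, $\langle gy'\rangle=\langle\psi y\rangle=I$.

Choose $\bar q\ge\lambda K\|y'\|_\infty$. Let $a(t)$ be the smallest maximizer of $g(t)a/K-C(a)$ on $[0,\bar q]$. It is nondecreasing because $g$ is. The population consists of types $t\ge0$, with density $e^{-t}$ and valuations

$$v_t(q)=g(t)\min\{q,a(t)\}.$$

It is concave, and $V=\langle ga\rangle$.

(a) Comparing $a$ with the feasible choice $\lambda Ky'$ gives $V/K-\langle C(a)\rangle\ge c_1$. The plan $d^*=1$, $q^*=a(t)$ has $B=V$. If $c<c_1$, it has $L=\langle C(a)\rangle+c<V/K$.

(b) Condition on the depth $d$ and on the menu offered. Let $q_t$ be the possibly random trade of type $t$, let $\tilde q_t=\min\{q_t,a(t)\}$, and let $U(t)\ge0$ be its expected utility. A type $t'>t$ can make the same choice as $t$, and $a(t')\ge a(t)$. Therefore

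$$U(t')\ge U(t)+\big(g(t')-g(t)\big)\,\mathbb E\tilde q_t.$$

So $U$ is nondecreasing, and $U'(t)\ge g'(t)\,\mathbb E\tilde q_t$ almost everywhere. Since $U(t)\ge\int_0^tU'$, Fubini's theorem gives $\langle U\rangle\ge\langle g'\,\mathbb E\tilde q\rangle$.

Type $t$ pays an expected trading cost of $g(t)\,\mathbb E\tilde q_t-U(t)$. Since $g-g'=\psi$ and $s$ is nondecreasing in $q$, revenue net of slippage is at most

$$\big\langle\mathbb E[\psi\tilde q-s(\tilde q,d)]\big\rangle\le d\,\langle\psi y-C(y)\rangle=c_0d.$$

For $d>0$, the inequality holds because $y(t)$ maximizes $\psi(t)x-C(x)$. For $d=0$, it holds because $\psi\le1$.

If $c>c_0$, self-financing thus forces $d=0$ almost surely. Then $W\le0$, because $v_t(q)\le q=s(q,0)$. ∎

To prove part 2, take a path that violates (6) at $K$, and set $\lambda=1$. Then $c_0<c_1$. For any $c$ strictly between them, every self-financing mechanism has $W\le0$, and so $SC\ge V>K\cdot OPT$. ∎

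### 6.6 Proof of Lemma 3

*Part 1.* Integration by parts gives $\langle C'(y)y'\rangle=\langle C(y)\rangle$. By convexity, $C(py')\ge C(y)+C'(y)(py'-y)$. Hence

$$\langle C(py')\rangle\ge(1+p)\langle C(y)\rangle-\langle yC'(y)\rangle\ge\langle C(y)\rangle.$$

*Part 2.* Let $Y_n(t)=e^{\min\{t,n\}/2}-1$. Direct integration gives

$$\langle Y_n^2\rangle=n+O(1),\qquad\langle(Y_n')^2\rangle=n/4.\tag{12}$$

If (6) holds at $K$, apply it to $y=\varepsilon Y_n$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives $n+O(1)\le K^2n/4$ for all $n$, so $K\ge2$.

*Part 3.* Apply (6) to $y(t)=t/K$. Since $C(x)\ge(x-1)^+$, we get $C(1)\ge\langle(t/K-1)^+\rangle=e^{-K}/K$. ∎

### 6.7 Proof of Theorem 4

*Part 1.* Let $\varepsilon=e^{-n/2}/2$ and $c=2\varepsilon^2$. Take types $t\in[0,n]$ with density $e^{-t}$ and

$$g(t)=\varepsilon e^{t/2}\le\tfrac12,\qquad v_t(q)=g(t)\min\{q,g(t)\}.$$

Then $V=n\varepsilon^2$, and $\mu(g>u)\le\varepsilon^2/u^2$ for all $u>0$.

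Fix a rate $f$ and a depth $d>0$. A positive trade $x=q/d$ satisfies $C'(x)\le g-f\le1/2$. Since $C'(x)=1-(1+x)^{-2}$, this implies $(1+x)^2\le2$. Hence $C'(x)=x(2+x)/(1+x)^2\ge x$, and so $x\le(g-f)^+$. For $f>0$ it follows that

$$\rho(d)\le f\int_f^\infty\frac{\varepsilon^2}{u^2}\,du=\varepsilon^2<c.$$

For $f=0$ there is no revenue. Only $d=0$ covers its cost, and there $SC=V$.

The plan $q^*=g(t)$, $d^*=\sqrt{n/2}$ has $B=V$ and

$$L\le\frac{n\varepsilon^2}{d^*}+2\varepsilon^2d^*=\varepsilon^2\sqrt{8n}.$$

Thus $SC\ge\sqrt{n/8}\cdot OPT$.

*Part 2.* Let $H=C+F$. Fix $K>2$ and an $N$ for which the worst-case price of anarchy is at most $K$. Take $x>0$, a slope $0<g<\min\{1,H'(x)\}$ and a cost $c>F(x)$. Consider a unit mass of traders with $v(q)=g\min\{q,\sqrt c\}$.

At every depth $d>0$ these traders choose $q/d\le x$, so $\rho(d)\le F(x)<c$. Zero deposits therefore form an equilibrium, with $SC=g\sqrt c$. The plan $d^*=1$, $q^*=\sqrt c$ shows that $OPT\le2c$. Hence $g\le2K\sqrt c$. Taking limits in $g$, $c$ and $K$ gives

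$$\min\{1,H'(x)\}\le4\sqrt{F(x)}.$$

Near 0 the right side is below 1. There we have $H'\le4\sqrt F\le4\sqrt H$, and hence $H(x)\le4x^2$.

Put $w=\sqrt F/x$ and $u=H/x^2=w^2+1/(1+x)$. Almost everywhere near 0,

$$xu'=\frac{H'}x-2u\le4w-2w^2-\frac2{1+x}\le-2(w-1)^2+2x.$$

So $u-2x$ is nonincreasing and bounded. It follows that $u$, and hence $w$, has a limit as $x\to0$. The same inequality shows that $(w-1)^2/x$ is integrable at 0, so the limit of $w$ is 1. Thus $F/C=(1+x)w^2\to1$. ∎

### 6.8 Proof of Corollary 2

The proofs of Theorems 1 and 2 give (9) for every $K\ge1$, with $\beta c$ in place of $c$. The stated value of $K$ satisfies $4\beta(1+\eta)/K\le K$, which proves the upper bound.

For the converse, apply Lemma 4 to the constant product with $y=\varepsilon Y_n$ and $\lambda=4/K^2$. By (12), as $\varepsilon\to0$,

$$\frac{c_0}{\varepsilon^2}\to n+O(1),\qquad\frac{c_1}{\varepsilon^2}\to2\lambda\langle Y_n^2\rangle-\frac{\lambda^2K^2n}4=\frac{4n}{K^2}+O(1).$$

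Since $4\beta/K^2>1$, we have $\beta c_1>c_0$ for large $n$ and small $\varepsilon$. Choose $c$ with $c_0/\beta<c<c_1$. Property (b) at cost $\beta c$ gives $SC\ge V$ for every self-financing mechanism. Property (a) at cost $c$ gives $V>K\cdot OPT$. ∎
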